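# When Do Empirical Gaussian Processes Converge? An Exact Criterion for Stationary Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

An Empirical Gaussian process (GP) uses the sample mean and covariance of $S$ historical paths as its prior. Lin et al. (2026) state that it converges weakly in the supremum norm whenever the true kernel satisfies Dudley's entropy condition. We show that this fails for standard kernels, and we find the correct condition for all continuous stationary kernels on $[0,1]^d$. Convergence holds for every process with the given covariance, continuous paths and a square-integrable supremum if and only if the square roots of the kernel's eigenvalues are summable. For Matérn kernels, this means $\nu>d/2$. When the sum diverges, we construct a uniformly bounded process with exactly that covariance for which draws from the Empirical GP blow up at any prescribed rate $o(\sqrt S)$. No faster rate is possible. The same criterion identifies the stationary covariances that force the central limit theorem in $C([0,1]^d)$. Finally, for a stationary kernel and a constant mean, averaging over a continuum of sliding windows restores convergence exactly when Dudley's condition holds.

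## 1 Introduction

Gaussian processes are used both to predict at given inputs and to draw whole functions. Thompson sampling, simultaneous credible bands and inference about an optimum all depend on the supremum of a draw. A learned GP prior should therefore approximate its target as a law on continuous functions, which is a stronger requirement than approximating its mean and kernel.

Lin et al. (2026) learn a prior $\mathcal{GP}(m_S,k_S)$ from the sample mean and covariance of $S$ independent paths of a process that need not be Gaussian. Their Proposition 1 states that this prior converges weakly, almost surely, to the GP with the true mean $m$ and kernel $k$, provided that $k$ satisfies Dudley's entropy condition. Their Proposition 2 identifies the limit as the best Gaussian approximation in KL divergence.

The proof of the first statement has a gap. It deduces a uniform bound on entropy integrals from uniform convergence of the canonical semi-metrics. Uniform convergence controls covering numbers only at radii larger than the error in the metric, and the smaller radii can dominate the integral.

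In this paper, we ask for which kernels the conclusion is true, and we answer the question for every continuous stationary kernel on a cube. Our contributions are:

1. We prove that such a kernel guarantees convergence if and only if its eigenvalues satisfy $\sum_j\sqrt{\lambda_j}<\infty$. No regularity of the spectrum is assumed.
2. For every other such kernel, we construct bounded data for which the Empirical GP diverges at any rate $o(\sqrt S)$. If $\mathcal{GP}(0,k)$ has continuous paths, the data law can instead be equivalent to it and arbitrarily close to it in total variation.
3. We deduce that Proposition 1 of Lin et al. fails for the Brownian kernel and for Matérn kernels with $\nu\le d/2$. We also show that no entropy condition invariant under equivalence of metrics can characterize convergence.
4. We give two settings in which Dudley's condition does suffice: data with finite KL divergence from some GP, and continuously sliding windows of a process with constant mean and stationary kernel.

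## 2 Related Work

**Learning GP Priors.** Estimating a non-parametric prior from related tasks goes back at least to Schwaighofer et al. (2004), and Wang et al. (2024) pre-train GP priors for Bayesian optimization. Lin et al. (2026) prove that $m_S\to m$ and $k_S\to k$ uniformly, almost surely. That lemma is correct, and we use it throughout.

**Central Limit Theorems.** By a theorem of Ledoux, Talagrand and Zinn (Ledoux & Talagrand, 1991, Theorem 10.14), almost sure convergence of the Empirical GP amounts to the central limit theorem (CLT) for the data. Counterexamples to the CLT in $C[0,1]$, with covariances built for the purpose, go back to Strassen & Dudley (1969) and Dudley (1974). The existence of some bad kernel is thus to be expected from classical results, and we borrow from this literature the idea of placing random peaks on widely separated scales. The closest result we know is that of Hahn (1977), discussed in Section 3.6.

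**Sample Path Regularity.** Square roots of spectral masses appear in Kawata's (1969) sufficient conditions for continuity of weakly stationary processes. They also appear in the Birman–Solomyak trace class criterion (Simon, 2005, Chapter 4). Steinwart (2024) shows that $\sum_j\sqrt{\lambda_j}<\infty$ is necessary for a GP to have its paths in a reproducing kernel Hilbert space (RKHS) of bounded functions, and settles that question for Sobolev kernels.

**Stationary Processes.** Dudley's condition is necessary for continuity of a stationary GP (Fernique, 1975). Our sliding-window argument adapts an idea of Fernique and of Marcus & Pisier (1981): the entropy of a random translation-invariant metric is controlled by that of its average.

## 3 Convergence of Empirical Gaussian Processes

### 3.1 Preliminaries

Let $\mathcal X=[0,1]^d$, and let $\|\cdot\|$ be the supremum norm on $C(\mathcal X)$. A *cube* is a closed axis-parallel cube of positive side contained in $\mathcal X$. We call a process $f$ *admissible* if it has continuous paths and $\mathbb E\|f\|^2<\infty$. These are the standing assumptions of Lin et al.

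The canonical semi-metric of a kernel is given by $d_k(x,x')^2=k(x,x)+k(x',x')-2k(x,x')$. *Dudley's condition* is $\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon<\infty$, where $N(\epsilon)$ is the covering number of $(\mathcal X,d_k)$. We write $k'\preceq k$ if $k-k'$ is positive semi-definite.

A *stationary kernel* is a continuous translation-invariant kernel on $\mathbb R^d$. By Bochner's theorem,
$$k(x,x')=\int\cos\bigl(\xi\cdot(x-x')\bigr)\,\mu(d\xi)$$
for a finite symmetric measure $\mu$. We define its *spectral sum* as
$$\Lambda(k)=\sum_{n\in\mathbb Z^d}\sqrt{\mu\bigl(n+[0,1)^d\bigr)},$$
and write $\lambda_1,\lambda_2,\dots$ for the eigenvalues of its integral operator on $L^2(\mathcal X)$.

### 3.2 Function-Space View

Let $f_1,f_2,\dots$ be independent copies of an admissible $f$ with mean $m$ and covariance $k$. Set
$$m_S=\frac1S\sum_{i=1}^Sf_i,\qquad k_S=\frac1S\sum_{i=1}^S(f_i-m_S)\otimes(f_i-m_S).$$
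With independent standard normal variables $g_i$, a draw from the Empirical GP is $F_S=m_S+S^{-1/2}\sum_ig_i(f_i-m_S)$. We write $\mathbb P_g$ and $\mathbb E_g$ when the data are held fixed. With $\gamma_S=S^{-1/2}\sum_ig_i$, we have
$$F_S=m+G_S+(1-\gamma_S)(m_S-m),\qquad G_S=\frac1{\sqrt S}\sum_{i=1}^Sg_i(f_i-m).\tag{1}$$
For almost every data sequence, the last term of $F_S$ tends to zero in probability.

We say that the Empirical GP is *consistent for $f$* if $\mathcal{GP}(m_S,k_S)$ converges weakly in $C(\mathcal X)$ for almost every data sequence. The limit is then necessarily $\mathcal{GP}(m,k)$. We say that $f$ *satisfies the CLT* if $\sqrt S(m_S-m)$ converges in distribution in $C(\mathcal X)$.

### 3.3 Theoretical Results

All proofs are in Appendix A. Our main result is the following characterization.

**Theorem 1.** *For a stationary kernel $k$, the following are equivalent.*

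1. *The Empirical GP is consistent for every admissible process with covariance $k$.*
2. *Every uniformly bounded admissible process with covariance $k$ satisfies the CLT.*
3. *$\Lambda(k)<\infty$.*
4. *$\sum_j\sqrt{\lambda_j}<\infty$.*
5. *$\mathcal{GP}(0,k)$ has a version whose paths lie in an RKHS of bounded functions on $\mathcal X$.*

Sufficiency of condition 3, and its equivalence with conditions 4 and 5, use familiar tools. The main work is necessity, which we prove in a strong form.

**Theorem 2.** *Let $k$ be stationary with $\Lambda(k)=\infty$, and let $r_S=o(\sqrt S)$. There is a centered admissible process $f$ with covariance $k$ such that, for almost every data sequence and every cube $D$,*
$$\mathbb P_g\Bigl(\max_{x\in D}F_S(x)\ge r_S\Bigr)\longrightarrow1.\tag{2}$$
*The same holds for posterior draws, given any fixed finite set of observations with Gaussian noise of positive variance. The process can be chosen in either of two ways.*

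*(a) Every path is a finite sum of cosines and satisfies $\|f\|\le2\sqrt{k(0,0)}$.*

*(b) If $\mathcal{GP}(0,k)$ has continuous paths and $\varepsilon>0$, the law of $f$ and $\mathcal{GP}(0,k)$ are mutually absolutely continuous and within $\varepsilon$ in total variation.*

*Conversely, $\mathbb E_g\|F_S\|=o(\sqrt S)$ almost surely for every admissible process.*

For example, all historical paths can lie in $[-2,2]$ while a typical draw from the learned prior exceeds $S^{0.49}$ in any given region of the domain. The learned mean and kernel nevertheless converge uniformly.

The law in (b) cannot also have finite KL divergence from a GP. As in Lin et al., $D_{\mathrm{KL}}$ denotes the supremum of the divergences of finite marginals (Sun et al., 2019). The next statement follows from Talagrand's transportation inequality and does not need stationarity.

**Proposition 3.** *Let $f$ be admissible with law $\mathbb P$, and suppose that $\mathcal{GP}(m,k)$ has continuous paths. If $D_{\mathrm{KL}}(\mathbb P\,\|\,\mathbb G)<\infty$ for some GP $\mathbb G$, then the Empirical GP is consistent for $f$, and $\mathcal{GP}(m,k)$ is the unique minimizer of this divergence over GPs.*

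Proposition 2 of Lin et al. is therefore correct if absolute continuity is replaced by finite divergence. For a Matérn kernel with $\nu\le d/2$, the process in (b) meets their hypotheses. Yet the Empirical GP has no limit in $C(\mathcal X)$, and every GP is at infinite divergence.

### 3.4 Discrete Observations

In practice, paths are evaluated on a finite reference set and then interpolated. One might hope to recover consistency by refining this set slowly. Under the standing assumptions, no deterministic schedule achieves this.

**Proposition 4.** *Let $k$ be stationary with $\Lambda(k)=\infty$, and let $Z_S\subset\mathcal X$ be deterministic finite sets with $\sup_{x\in\mathcal X}\operatorname{dist}(x,Z_S)\to0$. There is an admissible process with covariance $k$ for which, almost surely, no sequence of GPs that agree with $\mathcal{GP}(m_S,k_S)$ on $Z_S$ converges weakly in $C(\mathcal X)$.*

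### 3.5 Sliding Windows

In their time series experiments, Lin et al. obtain historical paths from sliding windows. A continuous version of this device repairs their theorem for stationary kernels.

Fix any $w>0$, and suppose the $f_i$ are defined on $\mathbb R^d$. Holding the data fixed, let $\bar m_S$ and $\bar k_S$ be the mean and covariance of the random window $x\mapsto f_I(U+x)$ on $\mathcal X$. Here $I$ and $U$ are independent and uniform on $\{1,\dots,S\}$ and $[0,w]^d$.

**Theorem 5.** *Let $f_1,f_2,\dots$ be an i.i.d., or stationary ergodic, sequence of continuous random functions on $\mathbb R^d$. Suppose that they have constant mean $m$, stationary covariance $k$, and $\mathbb E\sup_{[0,1+w]^d}f_1^2<\infty$. Then $\mathcal{GP}(\bar m_S,\bar k_S)$ converges weakly in $C(\mathcal X)$ to $\mathcal{GP}(m,k)$, almost surely, if and only if $k$ satisfies Dudley's condition.*

The ergodic case covers windows from a single time series, through $f_i=f(iw+\cdot)$, when the series is strictly stationary and ergodic under the shift by $w$. Under Dudley's condition the theorem also applies to the data of Theorem 2(a), which are defined on all of $\mathbb R^d$.

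### 3.6 Relation to Similar Approaches

Building on Hahn & Klass (1977), Hahn (1977) characterizes the functions $\phi$ for which the bound $\mathbb E(f(x)-f(x'))^2\le\phi(|x-x'|)$ alone implies the CLT in $C[0,1]$. When $\phi$ fails her test, some process obeying the bound fails the CLT. This leaves open what happens for a given covariance.

Theorem 1 decides each stationary covariance separately, in every dimension. Theorem 2 shows that neither bounded paths nor closeness to a Gaussian law in total variation changes the answer. The distinction between a bound and a covariance matters: Section 4.2 gives two kernels with comparable increments and opposite behavior.

## 4 Examples

### 4.1 Standard Kernels

The RBF and spectral mixture kernels have rapidly decaying spectral densities, so they always give consistency. Rougher kernels behave differently, although all those below satisfy Dudley's condition.

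**Corollary 6.**

*(a) A Matérn-$\nu$ kernel gives consistency for all admissible processes with that covariance if and only if $\nu>d/2$.*

*(b) A possibly non-stationary kernel whose RKHS is the Sobolev space $H^s(\mathcal X)$, with $s>d/2$, does so if and only if $s>d$.*

*(c) For each $r_S=o(\sqrt S)$, a uniformly bounded admissible process on $[0,1]$ with covariance $\min(x,x')$ satisfies (2). So does an admissible process with this covariance whose law is equivalent to Wiener measure.*

In particular, the guarantee fails for Matérn-5/2 in dimension five and above. It also fails for the Brownian covariance that Lin et al. recover from log stock prices.

### 4.2 The Canonical Metric Does Not Decide Convergence

On $[0,1]$, consider
$$k_1(x,x')=e^{-|x-x'|},\qquad k_2(x,x')=\sum_{j\ge0}2^{-j}\cos\bigl(2^j(x-x')\bigr).$$
Both have $d_k(x,x')^2\asymp h$, where $h=|x-x'|$. For $k_2$, the upper bound follows from $\sum_j2^{-j}\min(4,4^jh^2)=O(h)$, and the lower bound from the term with $2^jh\in[1,2)$.

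However, $\Lambda(k_1)=\infty$ and $\Lambda(k_2)<\infty$. So no condition that is invariant under equivalence of canonical metrics can be both necessary and sufficient. This rules out the usual entropy and majorizing measure conditions.

## 5 Conclusion

For a stationary kernel on a cube, the Empirical GP obeys a dichotomy. If $\sum_j\sqrt{\lambda_j}$ is finite, it converges for every admissible data law. Otherwise, bounded data can make it diverge at any rate below $\sqrt S$. Dudley's condition is instead the exact condition for the estimator with continuously sliding windows.

**Limitations and Future Work.** Our counterexamples use rapidly increasing frequencies and concern whole sample paths as $S\to\infty$. They do not affect predictions at a fixed finite set of inputs, and they do not call the experiments of Lin et al. into question. The constructed processes have a stationary covariance but need not be strictly stationary. A characterization for arbitrary non-stationary kernels remains open.

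## A Theory

We use three standard facts.

**(F1)** For a centered random element $f$ of a separable Banach space, $G_S$ converges in distribution for almost every data sequence if and only if $\mathbb E\|f\|^2<\infty$ and $f$ satisfies the CLT (Ledoux & Talagrand, 1991, Theorem 10.14). By (1), consistency and the CLT are equivalent for admissible processes.

**(F2)** If $k'\preceq k$ and $\mathcal{GP}(0,k)$ has continuous paths, then so does $\mathcal{GP}(0,k')$, and the moments of its norm are no larger (Bogachev, 1998, Section 3.3).

**(F3)** By the Gaussian Poincaré inequality, the $\mathbb P_g$-variance of $\sup_ZG_S$ is at most $S^{-1}\sum_i\|f_i-m\|^2$ for every nonempty $Z\subset\mathcal X$. This is almost surely bounded in $S$.

### A.1 Finite Spectral Sum

We first show that a finite spectral sum places the data in a Hilbert space.

**Lemma A.1.** *Let $k$ be stationary with $\Lambda(k)<\infty$. Let $f$ be a centered process on $\mathcal X$ with covariance $k'\preceq Ck$. There are a bounded real-linear map $T:\ell^2\to C(\mathcal X)$ and a centered random $Y\in\ell^2$, with $\mathbb E\|Y\|_{\ell^2}^2<\infty$, such that $TY$ is a version of $f$. In particular, if $f$ has continuous paths, it satisfies the CLT.*

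*Proof.* We use complex Hilbert spaces. Put $e_x(\xi)=e^{i\xi\cdot x}$. Since $k'\preceq Ck$, the assignment $e_x\mapsto f(x)$ extends to a bounded operator $V:L^2(\mu)\to L^2(\mathbb P)$, which we take to be zero on the orthogonal complement of the $e_x$.

For $n\in\mathbb Z^d$ and a multi-index $\alpha$, define
$$\varphi_{n,\alpha}(x)=e^{in\cdot x}x^\alpha,\qquad v_{n,\alpha}(\xi)=\frac{(i(\xi-n))^\alpha}{\alpha!}\,\mathbf 1_{n+[0,1)^d}(\xi).$$
Write $l=(n,\alpha)$. Taylor expansion gives $e_x=\sum_l\varphi_l(x)v_l$. Moreover, $|\varphi_l|\le1$ on $\mathcal X$ and $\sum_l\|v_l\|_{L^2(\mu)}\le e^d\Lambda(k)$.

Let $\zeta_l=Vv_l$ and $\sigma_l=\|\zeta_l\|_{L^2(\mathbb P)}$, discarding indices with $\sigma_l=0$. Then $\sum_l\sigma_l<\infty$, and $f(x)=\sum_l\varphi_l(x)\zeta_l$ almost surely for each $x$. Take
$$Y=(\zeta_l/\sqrt{\sigma_l})_l,\qquad Ty=\operatorname{Re}\sum_l\sqrt{\sigma_l}\,y_l\varphi_l.$$
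Then $\mathbb E\|Y\|_{\ell^2}^2=\sum_l\sigma_l$, and $T$ is bounded by Cauchy–Schwarz. The last claim follows from the Hilbert space CLT and continuity of $T$. ∎

### A.2 Infinite Spectral Sum

In this subsection and the next, assume $\Lambda(k)=\infty$ and rescale so that $\mu$ is a probability measure. Put
$$\eta=\frac1{4d},\qquad Q_n=\eta\bigl(n+[0,1)^d\bigr),\qquad a_n=\sqrt{\mu(Q_n)},\qquad a(B)=\sum_{n\in B}a_n.$$
The $Q_n$ subdivide the unit cells, so subadditivity of the square root gives $a(\mathbb Z^d)=\infty$.

Call a finite set $B\subset\mathbb Z^d$ *$\delta$-aligned* if, for every $\theta\in\mathbb R$, every $u\in\mathbb R^d$ and every cube $D$ of side $\delta$, some $x\in D$ satisfies
$$\operatorname{dist}(\theta+n\cdot u+\xi\cdot x,\ 2\pi\mathbb Z)\le\tfrac34\qquad\text{for all }n\in B,\ \xi\in Q_n.\tag{3}$$
The key step is that any spectrum with infinite spectral sum contains heavy aligned sets.

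**Lemma A.2.** *For every $\delta\in(0,1]$ and every finite $E\subset\mathbb Z^d$, there is a $\delta$-aligned set $B$, disjoint from $E$, with $a(B)\ge1$ and $a_n>0$ on $B$.*

*Proof.* Choose a positive integer $\ell$ with $2\pi/\ell\le\eta\delta/2$, and put $s=\eta\delta/40$. Some coset of $\ell\mathbb Z^d$ has infinite $a$-mass. Choose a finite subset $B'$ of it, disjoint from $E$, with $a(B')\ge800$ and with $a_n>0$ and $s|n|_\infty\ge2\pi$ for all $n\in B'$.

Let $t$ be uniform on $[0,s]^d$, and consider the event
$$n\cdot t\in\Bigl[\frac{2\pi}{20},\ \frac{2\pi}{20}+\frac{2\pi}{400}\Bigr]\pmod{2\pi}.\tag{4}$$
For $n\in B'$, condition on all coordinates of $t$ except one where $n$ has largest absolute value. Then $n\cdot t$ is uniform on an interval of length at least $2\pi$, and complete periods cover at least half of that interval. So (4) has probability at least $1/800$. By averaging, we can fix $t$ such that the set $B$ of those $n\in B'$ satisfying (4) has $a(B)\ge1$.

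Now let $\theta$, $u$ and $D=x_0+[0,\delta]^d$ be given. Choose $y\in\eta x_0+[0,\eta\delta/2]^d$ with $y+u\in(2\pi/\ell)\mathbb Z^d$. Since $B$ lies in one coset of $\ell\mathbb Z^d$, the phase $\theta+n\cdot(y+u)$ has the same value $\theta'$ modulo $2\pi$ for every $n\in B$.

Choose $q\in\{0,\dots,19\}$ such that $\theta'+2\pi q/20$ is within $\pi/20$ of $2\pi\mathbb Z$. The point $x=(y+qt)/\eta$ lies in $D$. By (4),
$$\theta+n\cdot u+\eta n\cdot x\equiv\theta'+q\,n\cdot t\pmod{2\pi}$$
is within $3\pi/20<1/2$ of $2\pi\mathbb Z$. Finally, $|\xi\cdot x-\eta n\cdot x|\le d\eta=1/4$ for $\xi\in Q_n$. This gives (3). ∎

We now choose disjoint sets $B_1,B_2,\dots$ and scales $1=\delta_1>\delta_2>\cdots$ recursively. Let $B_j$ be a $\delta_j$-aligned set from Lemma A.2. Then choose $\delta_{j+1}\le\delta_j/2$ so that $\delta_{j+1}|\xi|_1\le1/4$ for all $\xi\in\bigcup_{n\in B_j}Q_n$.

A *pulse of level $j$* is any function
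$$h(x)=\frac1{a(B_j)}\sum_{n\in B_j}a_n\int\cos(\theta+n\cdot u+\xi\cdot x)\,\omega_n(d\xi),\tag{5}$$
where each $\omega_n$ is a probability measure on $Q_n$. Clearly $\|h\|\le1$, and $-h$ is also a pulse of level $j$.

Moving the point in (3) by at most $\delta_{j+1}$ in each coordinate changes each phase by at most $1/4$. Since $\cos1>1/2$,
$$\text{every cube of side }\delta_j\text{ contains a cube of side }\delta_{j+1}\text{ on which }h\ge\tfrac12.\tag{6}$$
Pulses of different levels can therefore be added without cancellation.

**Lemma A.3.** *Fix $\phi_1,\dots,\phi_S\in C(\mathcal X)$. Suppose that $L$ of them equal $A>0$ times pulses of distinct levels in $[j_0,j_1]$. If $D$ is a cube of side at least $\delta_{j_0}$, and $Z\subset\mathcal X$ meets every cube of side $\delta_{j_1+1}$, then*
$$\mathbb E_g\sup_{x\in Z\cap D}\sum_{i=1}^Sg_i\phi_i(x)\ge\frac{AL}3.$$

*Proof.* By Jensen's inequality, deleting the other $S-L$ terms does not increase the expectation. Fix the remaining $g_i$, and apply (6) to the pulses $\operatorname{sign}(g_i)\phi_i/A$ in increasing order of level. This gives nested cubes in $D$. The last one meets $Z$, and on it $g_i\phi_i\ge A|g_i|/2$ for all $L$ indices. The claim follows from $\mathbb E|g_i|/2>1/3$. ∎

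Each historical path will have a random level $J\ge0$, with $\mathbb P(J=j)=p_j$. Level zero means that it contains no pulse. Let $L$ count the levels from a set $\mathcal J$ that occur among $S$ independent draws. Occupancy indicators are negatively associated, so Chernoff's bound applies (Dubhashi & Ranjan, 1998):
$$\mathbb EL\ge\frac12\sum_{j\in\mathcal J}\min(1,Sp_j),\qquad\mathbb P(L\le\mathbb EL/2)\le e^{-\mathbb EL/8}.\tag{7}$$

**Lemma A.4.** *Let $b_S=o(S)$ and $\varepsilon\in(0,1/2]$. There are $p_j\ge0$ with $\sum_{j\ge1}p_j=\varepsilon$ such that, almost surely, at least $b_S$ distinct positive levels occur among the first $S$ draws for all large $S$.*

*Proof.* We may assume $b_S\ge\sqrt S$. Choose $S_1<S_2<\cdots$ such that $b_S\le\varepsilon2^{-t-3}S$ whenever $S\ge S_t$. For each $t\ge1$, give $S_t$ new levels probability $\varepsilon2^{-t}/S_t$ each. If $S_t\le S<S_{t+1}$, group $t+1$ alone gives $\mathbb EL\ge\varepsilon2^{-t-2}S\ge2b_S$. By (7), the failure probability is at most $e^{-\sqrt S/4}$, which is summable. ∎

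### A.3 The Counterexamples

We next build pulses into a process whose covariance is exactly $k$.

**Lemma A.5.** *Let $p_j,A_j\ge0$ satisfy $\sum_{j\ge1}p_j\le1/2$ and $\sum_{j\ge1}p_jA_j^2\le1$. There is a centered admissible process with covariance $k$ that equals $A_j$ times a pulse of level $j$ with probability $p_j$, and otherwise has norm at most $2$. Its paths are finite sums of cosines.*

*Proof.* Draw $J$. Independently, draw $\theta$ uniformly from $[0,2\pi)$, $u$ uniformly from $[0,2\pi)^d$, and $\xi_n\sim\mu(\cdot\mid Q_n)$. If $J=j\ge1$, let $f=A_jh$, where $h$ is given by (5) with $\omega_n$ the point mass at $\xi_n$.

For real $v,v'$,
$$\mathbb E\bigl[\cos(\theta+n\cdot u+v)\cos(\theta+n'\cdot u+v')\bigr]=\tfrac12\mathbf 1_{n=n'}\cos(v-v').\tag{8}$$
Since $a_n^2=\mu(Q_n)$, it follows that
$$\mathbb E\bigl[f(x)f(x')\mathbf 1_{J=j}\bigr]=\kappa_j\sum_{n\in B_j}\int_{Q_n}\cos\bigl(\xi\cdot(x-x')\bigr)\mu(d\xi),\qquad\kappa_j=\frac{p_jA_j^2}{2a(B_j)^2}\le\frac12.$$
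The $B_j$ are disjoint, so $\mu_0=\mu-\sum_j\kappa_j\sum_{n\in B_j}\mu|_{Q_n}$ is a nonnegative measure of mass $c_0\in[1/2,1]$.

If $J=0$, use a random Fourier feature (Rahimi & Recht, 2007):
$$f(x)=\sqrt{2c_0/p_0}\,\cos(\theta+\xi\cdot x),\qquad\xi\sim\mu_0/c_0.$$
This supplies the missing covariance, and its amplitude is at most $2$ because $p_0\ge1/2$. The uniform phase makes $f$ centered, and $\mathbb E\|f\|^2\le5$. ∎

**Proof of Theorem 2.** We may assume $r_S\ge S^{1/3}$ and $\varepsilon\le1/2$. Choose the $p_j$ by Lemma A.4 with $b_S=12r_S\sqrt S$.

*Part (a).* Apply Lemma A.5 with $A_j=1$. Given $D$, choose $j_0$ such that $\delta_{j_0}$ is at most its side. For all large $S$, at least $b_S-j_0\ge9r_S\sqrt S$ distinct levels $j\ge j_0$ occur. Lemma A.3 with $Z=\mathcal X$ gives $\mathbb E_g\max_DG_S\ge3r_S$. Now (F3), Chebyshev's inequality and (1) give (2).

*Part (b).* Define
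$$\psi_n(x)=\int e^{i\xi\cdot x}\mu(d\xi\mid Q_n),\qquad k^{(j)}(x,x')=\sum_{n\in B_j}a_n^2\operatorname{Re}\bigl(\psi_n(x)\overline{\psi_n(x')}\bigr).$$
For real $c_l$ and points $x_l$, Jensen's inequality gives
$$a_n^2\Bigl|\sum_lc_l\psi_n(x_l)\Bigr|^2\le\int_{Q_n}\Bigl|\sum_lc_le^{i\xi\cdot x_l}\Bigr|^2\mu(d\xi).$$
Hence $k^{(j)}\preceq k$, and by (F2) there is a continuous process $R_j\sim\mathcal{GP}(0,k-k^{(j)})$.

For $z\in\mathbb C^{B_j}$, put $W_j(z)=\operatorname{Re}\sum_{n\in B_j}a_nz_n\psi_n$. Let $z$ have independent standard normal real and imaginary parts, independent of $R_j$. Then $R_j+W_j(z)\sim\mathcal{GP}(0,k)$.

Take independent uniform $\theta$ and $u$ as before, and set
$$\tau_j=\frac1{\sqrt2\,a(B_j)}<1,\qquad z_n'=\sqrt{1-\tau_j^2}\,z_n+\sqrt2\,\tau_je^{i(\theta+n\cdot u)}.$$
If $J=j\ge1$, let $f=R_j+W_j(z')$. If $J=0$, draw $f$ from $\mathcal{GP}(0,k)$. Both $z$ and $z'$ have everywhere positive densities, so each conditional law of $f$ is equivalent to $\mathcal{GP}(0,k)$. The same is true of their mixture, whose total variation distance from $\mathcal{GP}(0,k)$ is at most $\mathbb P(J\ge1)=\varepsilon$.

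Given $J=j\ge1$, we have $f=\Gamma+h$, where $\Gamma\sim\mathcal{GP}(0,k-\tau_j^2k^{(j)})$ and $h$ is an independent pulse of level $j$. By (8), $h$ has covariance $\tau_j^2k^{(j)}$. For $J=0$, put $\Gamma=f$ and $h=0$. Thus $f$ is centered with covariance $k$, and it is admissible by (F2).

As in part (a), $\mathbb E_g\max_DS^{-1/2}\sum_ig_ih_i\ge3r_S$ for all large $S$. It remains to bound
$$\Delta_S=\mathbb E_g\Bigl\|S^{-1/2}\sum_ig_i\Gamma_i\Bigr\|.$$
Given the $g_i$ and the levels, the normalized sum is a centered GP with covariance $\preceq(S^{-1}\sum_ig_i^2)k$. By (F2), Jensen's inequality and finiteness of Gaussian moments, $\sup_S\mathbb E\Delta_S^4<\infty$. So $\mathbb P(\Delta_S>S^{1/3})=O(S^{-4/3})$, and almost surely $\Delta_S\le r_S$ for all large $S$. Hence $\mathbb E_g\max_DG_S\ge2r_S$, and (2) follows as before.

*Posteriors.* Given observations $\mathbf y$ at $\mathbf X$, a posterior draw is
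$$F_S+k_S(\cdot,\mathbf X)\bigl(k_S(\mathbf X,\mathbf X)+\sigma^2I\bigr)^{-1}\bigl(\mathbf y-F_S(\mathbf X)-\mathbf e\bigr),$$
with independent $\mathbf e\sim\mathcal N(0,\sigma^2I)$. Since $m_S$ and $k_S$ converge uniformly, the norm of the correction is bounded in probability. The margin between $2r_S$ and $r_S$ absorbs it.

*Upper bound.* Let $f$ be any admissible process, which we may center. Let $\Pi_N$ denote multilinear interpolation on the grid of mesh $1/N$. For fixed $N$, $\mathbb E_g\|\Pi_NG_S\|$ is almost surely bounded in $S$, because the norm is a maximum over finitely many Gaussians of bounded variance. The triangle inequality and the strong law then give
$$\limsup_SS^{-1/2}\,\mathbb E_g\|G_S\|\le\mathbb E\|f-\Pi_Nf\|.$$
The right side tends to zero as $N\to\infty$ by dominated convergence. Now use (1). ∎

**Proof of Proposition 4.** Put $K_t=8^t$ for $t\ge1$. Choose increasing $S_t\ge2^{t+1}K_t$ such that $Z_{S_t}$ meets every cube of side $\delta_{2K_t+1}$. For $K_t<j\le2K_t$, set
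$$p_j=1/S_t,\qquad A_j^2=2^{-t}S_t/K_t,$$
and set $p_j=0$ for the other positive levels. The hypotheses of Lemma A.5 hold.

By (7) and Borel–Cantelli, for all large $t$ at least $K_t/4$ levels of group $t$ occur among the first $S_t$ paths. Lemma A.3 gives
$$\mathbb E_g\max_{Z_{S_t}}G_{S_t}\ge\frac{\sqrt{2^{-t}K_t}}{12}=\frac{2^t}{12}.$$
By (F3) and (1), $\max_{Z_{S_t}}F_{S_t}\to\infty$ in $\mathbb P_g$-probability. No sequence of laws with these marginals is tight in $C(\mathcal X)$. ∎

### A.4 The Characterization

**Proof of Theorem 1.** The implication 1 ⇒ 2 follows from (F1), and 2 ⇒ 3 follows from (F1) and Theorem 2(a). Lemma A.1 and (F1) give 3 ⇒ 1.

Lemma A.1 also gives 3 ⇒ 5, because the range of $T$, with the quotient norm, is an RKHS of continuous functions. The implication 5 ⇒ 4 is due to Steinwart (2024, Corollary 3.3 and Theorem 3.9(i)).

For 4 ⇒ 3, we adapt the Birman–Solomyak argument. Define $\Phi:L^2(\mu)\to L^2([0,2\pi]^d)$ by
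$$\Phi v(x)=\mathbf 1_{\mathcal X}(x)\int e^{i\xi\cdot x}v(\xi)\,\mu(d\xi).$$
The nonzero eigenvalues of $\Phi\Phi^*$ are the nonzero $\lambda_j$, so $\Phi$ has trace norm $\sum_j\sqrt{\lambda_j}$.

Let $c$ be the center of $\mathcal X$, and let $P_n=n+[0,1)^d$. For those $n$ with $\mu(P_n)>0$, the functions
$$v_n(\xi)=\mu(P_n)^{-1/2}e^{-i(\xi-n)\cdot c}\,\mathbf 1_{P_n}(\xi),\qquad\chi_n(x)=(2\pi)^{-d/2}e^{in\cdot x}$$
form orthonormal systems in the two spaces. They satisfy
$$\langle\Phi v_n,\chi_n\rangle=\frac{(2\pi)^{-d/2}}{\sqrt{\mu(P_n)}}\int_{P_n}\prod_{l=1}^d\frac{\sin((\xi_l-n_l)/2)}{(\xi_l-n_l)/2}\,\mu(d\xi)\ge c_d\sqrt{\mu(P_n)},$$
with $c_d>0$. The sum of these inner products is at most the trace norm, so $\Lambda(k)<\infty$. ∎

**Proof of Corollary 6.** (a) The Matérn spectral density is comparable to $(1+|\xi|)^{-2\nu-d}$. Thus $\Lambda(k)\asymp\sum_n(1+|n|)^{-\nu-d/2}$, which is finite exactly when $\nu>d/2$.

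(b) Call the kernel $k'$. The Matérn kernel $k$ with $\nu=s-d/2$ has the same RKHS on $\mathcal X$, so $ck\preceq k'\preceq Ck$ for positive constants (Aronszajn, 1950). If $s>d$, apply Lemma A.1 and (F1). If $s\le d$, take $\sqrt c\,f+\Gamma$, where $f$ comes from Theorem 2(a) with $r_S=S^{0.4}$, and $\Gamma\sim\mathcal{GP}(0,k'-ck)$ is independent. The bound on $\Delta_S$ above shows that $\Gamma$ eventually changes $\mathbb E_g\max G_S$ by at most $S^{1/3}$, so divergence persists.

(c) The kernel $(1-|x-x'|)_+$ has spectral density $(1-\cos\xi)/(\pi\xi^2)$, so its spectral sum diverges. Take $f$ from either part of Theorem 2, with rate $2\max(r_S,S^{1/3})$. The process $(f-f(0))/\sqrt2$ has covariance $\min(x,x')$ on $[0,1]$. Its Empirical GP draws are $(F_S-F_S(0))/\sqrt2$, and $F_S(0)$ is bounded in probability, so (2) holds. The same map preserves boundedness and equivalence of laws, and it sends $\mathcal{GP}(0,k)$ to Wiener measure. ∎

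### A.5 Finite KL Divergence

**Proof of Proposition 3.** Write $\mathbb G^*=\mathcal{GP}(m,k)$, and let $\mathbb G$ be a GP at finite divergence. For a finite set $\mathbf X$, absolute continuity forces $\mathbb G_{\mathbf X}$ and $\mathbb G^*_{\mathbf X}$ to have the same affine support. Their log density ratio is quadratic there, so it has the same expectation under $\mathbb P_{\mathbf X}$ and $\mathbb G^*_{\mathbf X}$. Therefore
$$D_{\mathrm{KL}}(\mathbb P_{\mathbf X}\|\mathbb G_{\mathbf X})=D_{\mathrm{KL}}(\mathbb P_{\mathbf X}\|\mathbb G^*_{\mathbf X})+D_{\mathrm{KL}}(\mathbb G^*_{\mathbf X}\|\mathbb G_{\mathbf X}).$$
All three terms increase with $\mathbf X$, so the identity passes to the suprema. Hence $\mathbb G^*$ is the unique minimizer, and $D_{\mathrm{KL}}(\mathbb P\|\mathbb G^*)<\infty$.

Evaluations generate the Borel sets of $C(\mathcal X)$, so this divergence is the usual relative entropy. Let $\mathcal H$ be the RKHS of $k$. Talagrand's inequality (Talagrand, 1996; Feyel & Üstünel, 2004) states that
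$$\inf\mathbb E\|f-G\|_{\mathcal H}^2\le2D_{\mathrm{KL}}(\mathbb P\|\mathbb G^*),$$
where the infimum is over couplings of $f\sim\mathbb P$ and $G\sim\mathbb G^*$.

We can thus write $f=G+h$ with $\mathbb E\|h\|_{\mathcal H}^2<\infty$. The centered normalized sums of copies of $G$ have a fixed law. Those of $h$ are tight by the Hilbert space CLT and the continuous embedding $\mathcal H\subset C(\mathcal X)$. So those of $f$ are tight. Their finite marginals converge, so $f$ satisfies the CLT, and (F1) applies. ∎

### A.6 Sliding Windows

**Proof of Theorem 5.** Convergence in $C(\mathcal X)$ requires $\mathcal{GP}(m,k)$ to have continuous paths. For a stationary kernel, this implies Dudley's condition (Fernique, 1975).

Conversely, assume Dudley's condition. Below, constants $C$ depend only on $d$ and $w$. Apply the Banach-valued ergodic theorem (Mourier, 1953) to $f_i$ and $f_i\otimes f_i$, with $f_i$ restricted to $[0,1+w]^d$. It gives $\bar m_S\to m$ and $\bar k_S\to k$ uniformly, almost surely. It remains to prove sample continuity and tightness.

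*Step 1: a translation-invariant bound.* Define
$$d_S(x,y)^2=\frac1{Sw^d}\sum_{i=1}^S\int_{[0,w]^d}\bigl(f_i(t+x)-f_i(t+y)\bigr)^2dt,$$
$$\rho_S(h)^2=\frac1{Sw^d}\sum_{i=1}^S\int_{[0,1+w]^d}\bigl(f_i(t+h)-f_i(t)\bigr)^2dt.$$
Then $d_S$ is a continuous semi-metric on $\mathbb R^d$. On $\mathcal X$, it dominates $d_{\bar k_S}$ and converges uniformly to $d_k$. For $x\in\mathcal X$ and $h\in\mathbb R^d$,
$$d_S(x,x+h)\le\rho_S(h),\qquad\mathbb E\rho_S(h)^2=(1+1/w)^d\,d_k(0,h)^2.$$

*Step 2: nets of deterministic size.* Let $N_j=N(2^{-j})$ and
$$E_j=\{h\in[-1,1]^d:d_k(0,h)\le2^{-j}\}.$$
One ball in a minimal cover of $\mathcal X$ has volume at least $1/N_j$, so stationarity gives $|E_j|\ge1/N_j$. Put
$$\epsilon_{S,j}^2=\frac2{|E_j|}\int_{E_j}\rho_S(h)^2\,dh,\qquad\text{so that}\qquad\mathbb E\epsilon_{S,j}^2\le C4^{-j}.$$
By Markov's inequality, $E_j'=\{h\in E_j:\rho_S(h)\le\epsilon_{S,j}\}$ has volume at least $1/(2N_j)$.

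If points of $\mathcal X$ have pairwise $d_S$-distances greater than $2\epsilon_{S,j}$, the translates of $E_j'$ by these points are disjoint subsets of $[-1,2]^d$. There are therefore at most $M_j=2\cdot3^dN_j$ such points. A maximal family gives a map $\pi_j:\mathcal X\to\mathcal X$ with at most $M_j$ values and $d_S(x,\pi_jx)\le2\epsilon_{S,j}$.

*Step 3: summing the radii.* Let $u_j=\sqrt{\log M_{j+1}}$, which is nondecreasing and at least $1$. Dudley's condition implies $\beta_\ell:=\sum_{j\ge\ell}2^{-j}u_j\to0$. By Cauchy–Schwarz,
$$\sum_{j\ge\ell}u_j\epsilon_{S,j}\le\beta_\ell^{1/2}\Bigl(\sum_{j\ge\ell}2^ju_j\epsilon_{S,j}^2\Bigr)^{1/2}.$$
The last sum is an average, over $i\le S$, of a fixed nonnegative functional of $f_i$ with mean at most $C\beta_\ell$. So almost surely the left side is finite for all $S$ and $\ell$, and the ergodic theorem gives
$$\limsup_S\sum_{j\ge\ell}u_j\epsilon_{S,j}\le C\beta_\ell\qquad\text{for all }\ell.\tag{9}$$
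In particular, $\epsilon_{S,j}\to0$ as $j\to\infty$ for each $S$.

*Step 4: chaining.* Let $\bar G_S\sim\mathcal{GP}(0,\bar k_S)$. Join $x$ to $\pi_\ell x$ through the points $\pi_jx$, $j\ge\ell$, and do the same for $y$. At step $j$ there are at most $M_{j+1}^2$ possible increments, each with standard deviation at most $2\epsilon_{S,j}+2\epsilon_{S,j+1}$. There are at most $M_\ell^2$ pairs $(\pi_\ell x,\pi_\ell y)$, and the increment across such a pair has standard deviation at most $d_S(x,y)+4\epsilon_{S,\ell}$. The Gaussian maximal inequality gives, with the supremum over rational points,
$$\mathbb E_g\sup_{|x-y|\le\delta}|\bar G_S(x)-\bar G_S(y)|\le C\sum_{j\ge\ell}u_j\epsilon_{S,j}+Cu_\ell\sup_{|x-y|\le\delta}d_S(x,y).$$

For fixed $S$, letting $\delta\to0$ and then $\ell\to\infty$ shows that $\bar G_S$ has a continuous version. Letting $S\to\infty$ first, and using (9) and the uniform convergence of $d_S$, gives
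$$\lim_{\delta\to0}\limsup_S\ \mathbb E_g\sup_{|x-y|\le\delta}|\bar G_S(x)-\bar G_S(y)|=0.$$
Together with convergence of the mean and covariance, this proves weak convergence in $C(\mathcal X)$. ∎
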